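# On multi-dimensional weighted Poincaré inequalities with a prescribed saturating function

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an interval, a centered square-integrable function with non-vanishing derivative always saturates some weighted Poincaré inequality. We extend this result to every dimension. Consider a probability measure with positive continuous density on a simply connected domain, and a centered square-integrable function $g$ without critical points. We give a necessary and sufficient condition for $g$ to saturate the inequality with some continuous positive definite matrix weight. It combines a connectedness property, which replaces monotonicity, with an integrability property that is automatic on the line. For an arbitrary $\mathscr C^1$ function, we then compute the best variance bound over all weights: it is the Fréchet variance of a metric tree attached to the function. Both results are applied to the Global Sensitivity Analysis of groups of dependent inputs.

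## 1. Introduction

### 1.1. Motivation

In Global Sensitivity Analysis (GSA), weighted Poincaré inequalities bound total Sobol indices, which are costly to estimate, by weighted means of squared derivatives. The quality of the bound depends on the weight. Ideally, the function under study should achieve equality.

For a single input, this problem is solved by the main theorem of Heredia, Joulin and Roustant [13, Theorem 3.1], which revisits [6, 10]. Let $\mu$ have a regular positive density $\rho$ on an interval with left endpoint $a$, and let $g\in L^2(\mu)$ be regular and centered, with $g'\neq0$ in the interior. Then the weight
$$
w_g(x)=-\frac{1}{g'(x)\rho(x)}\int_a^x g(y)\rho(y)\,dy \tag{1.1}
$$
has Poincaré constant $1$, and $g$ saturates the inequality. The extension to higher dimension, which is needed for dependent inputs, is left open in [13].

Several partial answers are available. Fathi [7] and Cui, Tong and Zahm [3] use moment maps to obtain a matrix weight for which all linear functions saturate, provided the moment map is regular. Heredia [12] proves weighted inequalities for Liouville and elliptical distributions and for the associated copulas. In spectral geometry, Enciso and Peralta-Salas [5] prescribe the nodal set of a first eigenfunction, with neither the function nor the measure fixed. To our knowledge, no earlier result determines which functions can saturate an inequality for a given measure when $d\ge2$.

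### 1.2. Contributions and plan

Section 2 fixes the notation, and Section 3 contains our two results.

Firstly, Theorem 3.1 characterizes the saturating functions without critical points on any simply connected domain, bounded or not. The density is only assumed continuous and positive. The first condition is the analogue of Fiedler's connectedness theorem for graphs [8], whose converse on finite trees is studied by Lin and Shirazi [14]. In the continuum this condition is not sufficient, even for a Gaussian measure on $\mathbb R^2$, and we identify the missing integrability condition. The idea of building a metric from paths transverse to the level sets goes back to Calabi [2]. The difficulty here is to keep the measure fixed and make $g$ the *first* eigenfunction, on a non-compact space.

Secondly, Theorem 3.2 gives the exact value of the best bound over all weights for every $\mathscr C^1$ function, with no restriction on its critical points. Its discrete ancestor is Fiedler's formula for the absolute algebraic connectivity of a tree [9]. The lower bound uses the comparison between spectral gaps and variances of short maps, as in [17, 15]. The upper bound adapts the method of canonical paths [4].

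Section 4 draws the consequences for GSA, and Section 5 gives examples. Unlike [3, 7], we prescribe one function at a time. Unlike (1.1), our weights are not in closed form, and we do not study their boundary values.

## 2. Background on matrix weights

Let $\Omega\subset\mathbb R^d$ be a domain, that is, a connected open set. We denote by $\mathcal P(\Omega)$ the probability measures $\mu$ with a continuous positive density $\rho$ on $\Omega$. The set $\mathcal W(\Omega)$ of *weights* consists of the continuous fields of symmetric positive definite matrices. For any continuous symmetric matrix field $A$, set
$$
\mathcal E_A(f,h)=\int_\Omega\langle A\nabla f,\nabla h\rangle\,dx,\qquad \mathcal E_A(f)=\mathcal E_A(f,f).
$$
Integrals with no measure displayed are Lebesgue integrals. The space $H^1(\mu,W)$ consists of the $f\in L^2(\mu)\cap H^1_{\rm loc}(\Omega)$ with $\mathcal E_{\rho W}(f)<\infty$.

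**Definition 2.1.** The Poincaré constant $C_P(\mu,W)$ is the smallest $C\in(0,\infty]$ such that
$$
\operatorname{Var}_\mu(f)\le C\int_\Omega\langle W\nabla f,\nabla f\rangle\,d\mu,\qquad f\in H^1(\mu,W).
$$
A non-zero centered $f\in H^1(\mu,W)$ *saturates* the inequality if it gives equality with $C=C_P(\mu,W)$.

Let $\mathscr C^1_*(\Omega)$ be the set of $\mathscr C^1$ functions whose gradient never vanishes. For a centered $g\in\mathscr C^1_*(\Omega)$, write $\Omega_\pm=\{\pm g>0\}$ and $Z=\{g=0\}$.

A *box* is an open set $U\Subset\Omega$ with $\mathscr C^1$ coordinates $(y,t)\in D\times(t_0,t_1)$ such that $t=g$. Here $D$ is a ball of $\mathbb R^{d-1}$ centered at $0$, reduced to a point if $d=1$. Every point lies in arbitrarily small boxes. In a box, $\beta\otimes\omega$ denotes the Lebesgue density on $\Omega$ of the measure $\beta(y)\omega(t)\,dy\,dt$. We also specify matrix fields by writing their energy in these coordinates. Both operations preserve continuity.

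A continuous path is *monotone* if $g$ is non-decreasing along it. It is *ascending* if it is piecewise $\mathscr C^1$ and all one-sided derivatives of $g$ along it are positive. We will use the following fact.

**(P)** *If a monotone path in an open set $O$ goes from $x'$ to $x$, and $g(x')<g(x)$, then ascending paths in $O$ go from $x'$ to every point near $x$.*

Indeed, subdivide the path into arcs contained in boxes of $O$. Move the intermediate points slightly so that their levels increase strictly, and join them by coordinate segments.

## 3. Main results on saturating functions

### 3.1. A necessary and sufficient condition

Fix two points $p_\pm\in\Omega_\pm$. The *pass height* of $x\in\Omega_\pm$ is
$$
b(x)=\sup_\gamma\ \min_\gamma|g|,
$$
where $\gamma$ runs over the paths in $\Omega$ from $x$ to $p_\pm$.

**Theorem 3.1.** *Let $\Omega$ be simply connected, let $\mu\in\mathcal P(\Omega)$, and let $g\in\mathscr C^1_*(\Omega)\cap L^2(\mu)$ be centered. There is a weight $W\in\mathcal W(\Omega)$ such that $C_P(\mu,W)=1$ and $g$ saturates the inequality if and only if the following two conditions hold:*

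- **(H1)** *$\{g>t\}$ is connected for all $t\le0$, and $\{g<t\}$ is connected for all $t\ge0$;*
- **(H2)** $\displaystyle\int_{\Omega\setminus Z}\frac{|g|}{b}\,d\mu<\infty.$

*In that case, $W$ can be chosen so that only the multiples of $g$ saturate.*

*On an arbitrary domain, (H1) and (H2) remain necessary, and such a weight exists whenever all level sets of $g$ are connected.*

If $\Omega_\pm$ are connected, moving $p_\pm$ does not change $\min(b,c)$ for small $c>0$. Hence (H2) does not depend on these points.

If all the sets $\{g>t\}$ and $\{g<t\}$ are connected, then $b=\min(|g|,|g(p_\pm)|)$ and both conditions hold. This happens when all level sets are connected, since $g$ is an open map onto an interval. In particular, both conditions are automatic for $d=1$. The identity (3.2) below then forces $W=w_g$, and we recover the saturation statement of [13, Theorem 3.1].

For the proof, fix a box $U_0=D\times(-3\delta,3\delta)$, write $p(s)=(0,s)$, and take $p_\pm=p(\pm\delta)$. If $x,x'\in\Omega_+$ lie in a box $U$, the coordinate segment between them gives $b(x)\ge\min(g(x),b(x'))$. Therefore
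$$
b=\min(g,c_U)\quad\text{on }U\cap\Omega_+,\qquad\text{where } c_U=\sup_{U\cap\Omega_+}b. \tag{3.1}
$$
Statements on $\Omega_+$ transfer to $\Omega_-$ by changing $g$ into $-g$.

### 3.2. Proof of necessity

Here $\Omega$ is any domain. Set $\mathcal Q(f,h)=\mathcal E_{\rho W}(f,h)-\int fh\,d\mu$ and $\mathcal Q(f)=\mathcal Q(f,f)$. This form is non-negative on centered functions, and $\mathcal Q(g)=\mathcal Q(g,1)=0$. Thus
$$
\mathcal Q(g,f)=0,\qquad f\in H^1(\mu,W). \tag{3.2}
$$

Suppose that $\{g>t\}$ has two components $V_1,V_2$ for some $t<0$, and let $f_i=(g-t)\mathbf 1_{V_i}$. By (3.2),
$$
\mathcal E_{\rho W}(f_i)=\mathcal E_{\rho W}(g,f_i)=\int gf_i\,d\mu,
$$
so $\mathcal Q(f_i)=t\int f_i\,d\mu<0$. Since $\mathcal Q(f_1,f_2)=0$, the form is negative on a centered combination of $f_1,f_2$, a contradiction. This proves (H1) for $t\ne0$.

Next, take $\phi\ge0$ in $\mathscr C^1_c(D\times(-\delta,\delta))$ with $\phi(p(0))>0$. Testing (3.2) with $\phi\min(g_+/s,1)$ gives
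$$
\mathcal Q(g_+,\phi)=-\lim_{s\downarrow0}\frac1s\int_{\{0<g<s\}}\phi\,\langle W\nabla g,\nabla g\rangle\,d\mu<0 .
$$
Also $\mathcal Q(g_+)=\mathcal Q(g,g_+)=0$. So $u=g_++\varepsilon\phi$ satisfies $\mathcal Q(u)<0$ for a small $\varepsilon>0$.

For $\eta>0$, put $b_\eta=\max(b,\eta)$ and define
$$
f_\eta=\frac{g-b}{b_\eta},\qquad h_\eta=\frac{g-b}{b_\eta^2}\qquad\text{on }\Omega_+,
$$
both extended by zero. By (3.1), these functions are locally Lipschitz. Their gradients are $\nabla g/b_\eta$ and $\nabla g/b_\eta^2$ on $\{f_\eta>0\}$, and vanish almost everywhere outside this set. Hence they belong to $H^1(\mu,W)$, and
$$
\mathcal E_{\rho W}(f_\eta)=\mathcal E_{\rho W}(g,h_\eta)=\int gh_\eta\,d\mu .
$$
It follows that
$$
\mathcal Q(f_\eta)=\int_{\Omega_+} b\,h_\eta\,d\mu\le m_\eta:=\int f_\eta\,d\mu .
$$
Since $f_\eta$ vanishes near the support of $\phi$, we have $\mathcal Q(u,f_\eta)=\mathcal Q(g,f_\eta)=0$. If $m_\eta>0$, evaluating $\mathcal Q$ on the centered function $u-(\int u\,d\mu)f_\eta/m_\eta$ yields
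$$
m_\eta\le\frac{(\int u\,d\mu)^2}{|\mathcal Q(u)|}.
$$
Letting $\eta\downarrow0$ proves (H2). In particular $b>0$ almost everywhere on $\Omega_+$, so $\Omega_+$ is connected. This is the remaining case of (H1). ∎

### 3.3. Tools for the construction of weights

We now assume (H1) and (H2), and that either $\Omega$ is simply connected or all level sets are connected.

**Lemma 3.1.** *The set $Z$ is connected. If $x\in\Omega_+$ and $0<s<b(x)$, there is a monotone path from $p(s)$ to $x$.*

*Proof.* Suppose first that $\Omega$ is simply connected. A component $L$ of a level set is a closed connected $\mathscr C^1$ hypersurface of $\Omega$. By Jordan–Brouwer separation, $\Omega\setminus L$ has two components $L^+$ and $L^-$, which contain the points just above and just below $L$, respectively. If $L\subset Z$, then (H1) gives $\Omega_\pm\subset L^\pm$. Every point of $Z$ is in the closure of both $\Omega_+$ and $\Omega_-$, so $Z=L$.

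Let $G$ be the component of $\{g>s\}$ containing $p_+$. It contains $x$. Call a point *reachable* if a monotone path leads to it from $p(s)$. The point $p_+$ is reachable. Since $G$ is connected, it suffices to show that if a box $U\subset G$ contains a reachable point $x'$, then every $x''\in U$ is reachable.

Take a slice of $U$ at a level $t<\min(g(x'),g(x''))$, and let $L$ be the component of $\{g=t\}$ containing it. We have $x'\in L^+$, while (H1) gives $p(s)\in\{g<t\}\subset L^-$. So the monotone path to $x'$ meets $L$. Follow it until $L$, move within $L$ to the slice, and go up to $x''$.

If all level sets are connected, the path meets $L=\{g=t\}$ by continuity, and the same argument applies. ∎

The next lemma is a variant of Bogovskii's solution of the divergence equation [1].

**Lemma 3.2.** *Let $K,K'$ be compact subsets of an open set $O\subset\Omega$, such that a path in $O$ leads from each point of $K'$ to each point of $K$. Let $\phi,\phi'$ be continuous and supported in $K,K'$, with $\int\phi'=1$. There is a continuous vector field $J$ with*
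$$
-\operatorname{div}J=\phi-\Big(\int\phi\Big)\phi',\qquad \|J\|_\infty\le C\|\phi\|_\infty\|\phi'\|_\infty,
$$
*supported in a compact subset of $O$. This subset and $C$ depend only on $K,K',O$. If the paths can be taken ascending and $\phi,\phi'\ge0$, one can also require $\langle J,\nabla g\rangle\ge c|J|$ for some $c>0$.*

*Proof.* Let $\gamma:[0,1]\to O$ be a piecewise $\mathscr C^1$ path from $x'\in K'$ to $x\in K$. For $(u',u)$ near $(x',x)$, the paths
$$
\gamma_{u',u}(s)=\gamma(s)+(1-s)(u'-x')+s(u-x)
$$
stay in a compact subset of $O$. If $\gamma$ is ascending, they satisfy $\langle\nabla g,\dot\gamma_{u',u}\rangle\ge c|\dot\gamma_{u',u}|$.

Take a finite continuous partition of unity $(\theta_i)$ on $K'\times K$, subordinate to such neighborhoods. Define $J$ by its action on continuous vector fields $\xi$:
$$
\int\langle J,\xi\rangle=\sum_i\iint\theta_i(u',u)\phi'(u')\phi(u)\int_0^1\big\langle\xi(\gamma^i_{u',u}(s)),\dot\gamma^i_{u',u}(s)\big\rangle\,ds\,du'\,du .
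$$
Use $\gamma^i_{u',u}(s)$ as a variable in place of $u'$ for $s\le1/2$, and in place of $u$ for $s\ge1/2$. The Jacobians are at least $2^{-d}$, so $J$ is continuous and satisfies the stated bounds. The choice $\xi=\nabla f$ gives its divergence. ∎

Let $A$ be a symmetric matrix field and $\pi$ a function, both continuous and compactly supported, with no sign condition. We call $(A,\pi)$ a *balanced pair* if $-\operatorname{div}(A\nabla g)=g\pi$ in the sense of distributions. Its *form* is
$$
q(f)=\mathcal E_A(f)-\int f^2\pi,\qquad f\in H^1_{\rm loc}(\Omega).
$$
Balanced pairs form a vector space, and they satisfy
$$
\int g\pi=0,\qquad q(g)=0,\qquad q(f-cg)=q(f)\quad(c\in\mathbb R). \tag{3.3}
$$
A *tangential field* is a continuous compactly supported $T\ge0$ with $T\nabla g=0$. The pair $(T,0)$ is then balanced.

Suppose that $\pi=0$ on $\{|g|<\eta\}$, and choose $\psi\in\mathscr C^1(\mathbb R)$ with $\psi(t)=1/t$ for $|t|\ge\eta$. Testing the balance equation with $f^2\psi(g)$ gives a Picone identity:
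$$
q(f)=\int\langle A\xi,\xi\rangle-\int_{\{|g|<\eta\}}(\psi'+\psi^2)(g)\,f^2\,\langle A\nabla g,\nabla g\rangle,\qquad \xi=\nabla f-\psi(g)f\nabla g. \tag{3.4}
$$
In particular, $q\ge0$ if $A\ge0$ and the pair is supported away from $Z$.

Fix a probability density $\beta\in\mathscr C_c(D)$. In the box $U_0$, set
$$
\bar f(t)=\int f(y,t)\beta(y)\,dy,\qquad N(f)=\min_{c\in\mathbb R}\int_{-\delta}^{\delta}(\bar f(t)-ct)^2\,dt .
$$
Fix also an exhaustion $U_0\Subset O_0\Subset O_1\Subset\cdots$ of $\Omega$ by smooth bounded domains.

**Lemma 3.3.** *For every $\varepsilon>0$ there are $A_*\in\mathcal W(\Omega)$, a continuous function $\pi_*$ and numbers $\kappa_j>0$ such that*
$$
|\pi_*|\le\rho/4,\qquad \int g\pi_*=0,\qquad \mathcal E_{A_*}(g)=\int g^2\pi_*,
$$
*and, for all $f\in L^2(\mu)\cap H^1_{\rm loc}(\Omega)$,*
$$
\mathcal R(f):=\sum_j\kappa_j\min_c\|f-cg\|^2_{H^1(O_j)}\le\mathcal E_{A_*}(f)-\int f^2\pi_*+\varepsilon N(f). \tag{3.5}
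$$

*Proof.* Call a point of $Z$ *good* if it has a neighborhood $V$ such that, for some tangential $T$, some $C$ and all $f$,
$$
\int_Vf^2\le\mathcal E_T(f)+C\int_{-\delta}^\delta\bar f^2 . \tag{3.6}
$$
In any box, let $D'\Subset D$ be a ball and $\beta'$ a bounded probability density on $D'$. The classical Poincaré inequality gives, on almost every slice,
$$
\int_{D'}f^2\,dy\le C\int_{D'}|\nabla_yf|^2\,dy+C\Big(\int f\beta'\,dy\Big)^2 .
$$
Integrate this over small $|t|$. The choice $\beta'=\beta$ shows that $p(0)$ is good. Taking $\beta'$ concentrated near a good point shows that all points of $Z$ in the same box are good. Since $Z$ is connected, all its points are good. Consequently, for each compact $K$, (3.6) holds with $V=K\cap\{|g|<\eta\}$ when $\eta$ is small.

In a box, take $u(y)\ge0$ continuous and $a(t)\ge0$ of class $\mathscr C^1$, both compactly supported, with $a$ constant near $t=0$. The field with energy $\int u\,a\,|\nabla_{y,t}f|^2\,dy\,dt$ is balanced with $u\otimes(-a'/t)$, which vanishes near $Z$.

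Fix $j$. A finite sum of such pairs gives a balanced pair $(A,\pi)$ with $A\ge0$, $A$ positive definite on $\overline{O_j}$, and $\pi=0$ on $\{|g|<\eta\}$. Shrink $\eta$ so that (3.6) holds for $V=\operatorname{supp}A\cap\{|g|<\eta\}$.

If $\Psi'=\psi$, the vector in (3.4) is $\xi=e^{\Psi(g)}\nabla(e^{-\Psi(g)}f)$. The set $V\cap O_j$ is open and non-empty. The classical Poincaré inequality on $O_j$, applied to $e^{-\Psi(g)}f$, and then (3.4) give
$$
\|f\|^2_{H^1(O_j)}\le C\Big(\int\langle A\xi,\xi\rangle+\int_Vf^2\Big)\le C\,q(f)+C'\int_Vf^2 .
$$
Now apply (3.6), replace $f$ by $f-cg$, and use (3.3). We obtain a balanced pair, with non-negative matrix field that is positive definite on $O_j$, whose form $q^{(j)}$ satisfies
$$
\min_c\|f-cg\|^2_{H^1(O_j)}\le q^{(j)}(f)+C_jN(f).
$$
Sum these pairs with coefficients $\kappa_j>0$. Choose the coefficients so small that the matrix series converges uniformly, the absolute values of the densities sum to at most $\rho/4$, and $\sum_j\kappa_jC_j\le\varepsilon$. ∎

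Finally, fix $\omega_*\in\mathscr C_c(-3\delta,3\delta)$, non-negative and positive on $[-2\delta,2\delta]$, with $\beta\otimes\omega_*\le\rho/4$. The last lemma is the one-dimensional theorem with a uniform remainder.

**Lemma 3.4.** *For every $M$ there is $\varepsilon>0$ with the following property. Let $\omega\in\mathscr C_c(-3\delta,3\delta)$ satisfy $\omega\ge\omega_*/2$, $\int\omega\le M$ and $\int t\,\omega=0$. Then there is a balanced pair $(A_\omega,\beta\otimes\omega)$, with $A_\omega\ge0$, whose form is at least $\varepsilon N(f)$ whenever $\int\bar f\omega=0$.*

*Proof.* Put $m=\int\omega$ and $a(t)=\int_t^\infty s\,\omega(s)\,ds$. The function $a$ is non-negative and compactly supported in $(-3\delta,3\delta)$. The field with energy $\int\beta\,a\,(\partial_tf)^2\,dy\,dt$ is balanced with $\beta\otimes\omega$. Add to it a tangential field whose energy dominates $\int(f-\bar f)^2\beta\,\omega\,dy\,dt$, which exists by the Poincaré inequality on slices. By Jensen's inequality, the resulting form is at least
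$$
\Delta=\int a\,(\bar f')^2-\int\bar f^2\omega .
$$
We have $m\,a(u)=\iint_{s<u<t}(t-s)\,\omega(s)\omega(t)\,ds\,dt$. Hence, when $\int\bar f\omega=0$,
$$
m\Delta=\iint_{s<t}(t-s)\Big(\min_c\int_s^t(\bar f'-c)^2\Big)\omega(s)\omega(t)\,ds\,dt .
$$
Keeping only $s<-\delta$ and $t>\delta$ gives $\min_c\int_{-\delta}^\delta(\bar f'-c)^2\le C\Delta$, where $C$ depends only on $\delta,\omega_*,M$. Next, integrating $(\bar f(t)-\bar f(0))^2\le t\int_0^t(\bar f')^2$ against $\omega$ gives $m\bar f(0)^2\le\Delta$. Since $m\ge\frac12\int\omega_*$, these two estimates bound $N(f)$ by a fixed multiple of $\Delta$. ∎

### 3.4. Proof of sufficiency

The plan is to write $\rho$ as a sum of balanced densities. We move most of the mass to $U_0$, where Lemma 3.4 applies, and control what remains by $\mathcal R$.

Let $H$ be the integral in (H2). Take $\varepsilon$ from Lemma 3.4 with $M=1+10H$, and then take $A_*,\pi_*,\mathcal R$ from Lemma 3.3. Set
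$$
\tilde\rho=\rho-\pi_*-\beta\otimes\omega_*,\qquad \omega_\circ(t)=\frac{t\,\omega_*(t)}{\int s^2\omega_*(s)\,ds}.
$$
Note that $0\le\tilde\rho\le5\rho/4$.

**Step 1: absorbing small densities.** For $\alpha\in\mathscr C_c(\Omega)$, let
$$
\|\alpha\|_*=\sup|g\alpha|+\int_{\mathbb R}\sup_{\{g=t\}}|\alpha|\,dt,\qquad \sigma=\int g\alpha,
$$
where the supremum over an empty set is zero. We claim that each compact $K$ has a constant $C_K$ with the following property. If $\alpha$ is supported in $K$, there is a balanced pair $(A',\alpha-\sigma\,\beta\otimes\omega_\circ)$, with form $q'$, such that
$$
-\tau A_*\le A'\le\tau A_*,\qquad |q'|\le\tau\mathcal R,\qquad|\sigma\omega_\circ|\le\tau\omega_*, \tag{3.7}
$$
where $\tau=C_K\|\alpha\|_*$.

To see this, apply Lemma 3.2 with $\phi=g\alpha$ and $\phi'=g\,(\beta\otimes\omega_\circ)$. With $n=\nabla g/|\nabla g|^2$, set
$$
A'=Jn^\top+nJ^\top-\langle J,\nabla g\rangle\,nn^\top .
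$$
Then $A'\nabla g=J$. The field $A'$ is bounded by $C\|\alpha\|_*$, and the pair is supported in a fixed compact subset of some $O_j$. The first and third bounds in (3.7) follow. The trace inequality on the slices of finitely many boxes gives
$$
\int f^2|\alpha|\le C\|\alpha\|_*\|f\|^2_{H^1(O_j)}.
$$
Thus $|q'(f)|\le C\|\alpha\|_*\|f\|^2_{H^1(O_j)}$, and the second bound follows from (3.3).

**Step 2: moving mass along monotone paths.** Let $k\ge0$, and let $h\ge0$ belong to $\mathscr C_c(\Omega\setminus Z)$. If $k\ge1$, assume that its support avoids $\overline{O_k}$. Put $O_{-1}=\emptyset$. We claim that there is a balanced pair $(A_k,h-\alpha_k)$ with non-negative form, where $A_k\ge0$ vanishes on $O_{k-1}$, such that:

- if $k=0$, then $\alpha_0=\beta\otimes\tilde\omega$ with $0\le\tilde\omega\in\mathscr C_c(-\delta,\delta)$ and $\int\tilde\omega\le8\int|g|h/b$;
- if $k\ge1$, then $\alpha_k$ is supported in a compact set $K_k$ and $\|\alpha_k\|_*\le C_k\int|g|h/b$, where $K_k$ and $C_k$ do not depend on $h$.

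We may treat the two signs separately, so let $h$ be supported in $\Omega_+$. For $x\in\operatorname{supp}h$, Lemma 3.1 gives a monotone path from $p(b(x)/2)$ to $x$. Let $x'$ be its starting point if $k=0$, and its last point in $\overline{O_k}$ if $k\ge1$. In both cases $t_x:=g(x')\ge b(x)/2$.

Choose a continuous probability density $\phi'_x$, compactly supported in a box containing $x'$, at levels in $(t_x/2,t_x)$. If $k=0$, take it in $U_0$, as the product of $\beta$ and a density in $t$. If $k\ge1$, cover $\partial O_k$ once and for all by compact subsets of finitely many boxes avoiding $\overline{O_{k-1}}$. Use a fixed density in $y$ for each box, and a density in $t$ of width proportional to $t_x$. Then $\phi'_x\le C/t_x$, and so $\|\phi'_x/g\|_*\le2C/t_x$, with $C$ depending only on $k$.

Apply (P) from a point of the box whose level is below $t_x$ and above the support of $\phi'_x$. This gives a neighborhood $V_x$ of $x$, all of whose points are reached from every point of $\operatorname{supp}\phi'_x$ by ascending paths in $\Omega_+\setminus\overline{O_{k-1}}$. By (3.1), we may assume $b\le2b(x)$ on $V_x$.

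Write $gh$ as a finite sum of functions $0\le\phi_i\in\mathscr C_c(V_{x_i})$, and set
$$
\alpha_k=\frac1g\sum_i\Big(\int\phi_i\Big)\phi'_{x_i}.
$$
Since $1/t_{x_i}\le4/b$ on $V_{x_i}$, the bounds on $\alpha_k$ follow.

Lemma 3.2 gives a continuous field $J$, compactly supported in $\Omega_+\setminus\overline{O_{k-1}}$, with
$$
-\operatorname{div}J=g(h-\alpha_k),\qquad \langle J,\nabla g\rangle\ge c|J|.
$$
Set $A_k=JJ^\top/\langle J,\nabla g\rangle$, with $A_k=0$ where $J=0$. This field is continuous and $A_k\nabla g=J$. The form is non-negative by (3.4).

**Step 3: decomposing the density.** Choose continuous compactly supported cutoffs $0=\chi_{-1}\le\chi_0\le\chi_1\le\dots\le1$, with $\chi_{k-1}=1$ near $\overline{O_k}$ for $k\ge1$. By (H2), we can take them so large that
$$
C_{K_k}C_k\int(1-\chi_{k-1})\frac{|g|}{b}\,\tilde\rho\le2^{-k-3},\qquad k\ge1 .
$$
Let $\rho_k=(\chi_k-\chi_{k-1})\tilde\rho$. Split it into two non-negative continuous parts $\rho_k=h_k+e_k$, with $h_k$ supported away from $Z$ and $e_k$ supported in $\{|g|\le\eta_k\}$. We have $\|e_k\|_*\le3\eta_k\sup\rho_k$. So for small $\eta_k$, Step 1 applies to $e_k$, with $K=\operatorname{supp}\rho_k$ and $\tau\le2^{-k-3}$.

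Apply Step 2 to $h_k$. For $k\ge1$, apply Step 1 to the resulting $\alpha_k$, again with $\tau\le2^{-k-3}$. Adding the pairs obtained for each $k$, we get balanced pairs $(A_k+A_k',\pi_k)$ with
$$
\pi_0=\rho_0-\beta\otimes(\tilde\omega+\sigma_0\omega_\circ),\qquad \pi_k=\rho_k-\sigma_k\,\beta\otimes\omega_\circ\quad(k\ge1).
$$
Denoting their forms by $q_k$, we have
$$
\pm A_k'\le2^{-k-2}A_*,\qquad q_k\ge-2^{-k-2}\mathcal R,\qquad|\sigma_k\omega_\circ|\le2^{-k-2}\omega_* .
$$

Let $\omega=\omega_*+\tilde\omega+\sum_k\sigma_k\omega_\circ$. Then
$$
\rho=\pi_*+\beta\otimes\omega+\sum_k\pi_k,\qquad\sum_k|\pi_k|\le C\rho. \tag{3.8}
$$
Moreover $\omega\ge\omega_*/2$ and $\int\omega\le\frac38+10H\le M$. Integrating (3.8) against $g$ gives $\int t\,\omega=0$. Thus Lemma 3.4 applies to $\omega$.

**Step 4: the weight.** Set
$$
A=A_*+A_\omega+\sum_kA_k+\sum_kA_k',\qquad W=A/\rho .
$$
The first series is locally finite and the second converges locally uniformly. In addition,
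$$
A\ge\tfrac12A_*+A_\omega+\sum_kA_k .
$$
Hence $W\in\mathcal W(\Omega)$, and for $f\in H^1(\mu,W)$ the energies of all the terms are absolutely summable.

Subtract a constant from $f$ so that $\int\bar f\omega=0$. By (3.8), (3.5) and Lemma 3.4,
$$
\mathcal E_A(f)-\int f^2d\mu\ \ge\ \big(\mathcal R(f)-\varepsilon N(f)\big)+\varepsilon N(f)-\tfrac12\mathcal R(f)=\tfrac12\mathcal R(f).
$$
Therefore $\operatorname{Var}_\mu(f)\le\mathcal E_A(f)$. Equality forces $\mathcal R(f)=0$, that is, $f$ is a multiple of $g$.

Finally, $\mathcal E_{A_k}(g)=\int g^2\pi_k-\mathcal E_{A_k'}(g)$ is summable, so $g\in H^1(\mu,W)$. All the forms vanish at $g$, and hence $\mathcal E_A(g)=\int g^2d\mu$. Thus $C_P(\mu,W)=1$ and $g$ saturates the inequality. ∎

### 3.5. When no weight achieves saturation

Now let $g\in\mathscr C^1(\Omega)$ be arbitrary. The best bound on its variance that a weight can provide is
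$$
\mathcal B(g)=\inf_W\ C_P(\mu,W)\int\langle W\nabla g,\nabla g\rangle\,d\mu,
$$
where $W$ runs over the weights with finite Poincaré constant. Define the $g$-length of a piecewise $\mathscr C^1$ path $\gamma$ as $\int|(g\circ\gamma)'|$. Let $d_g(x,x')$ be the infimum of the $g$-lengths of the paths from $x$ to $x'$ in $\Omega$, and set
$$
\mathcal V(g)=\inf_{z\in\Omega}\int d_g(z,x)^2\,\mu(dx).
$$

**Theorem 3.2.** *Let $\mu\in\mathcal P(\Omega)$ and $g\in\mathscr C^1(\Omega)$. Then $\mathcal B(g)\le\mathcal V(g)$. If $\Omega$ is simply connected, then*
$$
\mathcal B(g)=\mathcal V(g)\in[0,\infty].
$$

*Proof. Upper bound.* Fix $z$ such that $r=d_g(z,\cdot)\in L^2(\mu)$. Let $\varepsilon>0$ and $\varepsilon_k=2^{-k}\varepsilon$. Take an exhaustion $z\in O_0\Subset O_1\Subset\cdots$, with $O_k=\emptyset$ for $k<0$.

For $k\ge0$, cover $\overline{O_k}\setminus O_{k-1}$ by finitely many balls $B_v\Subset\Omega\setminus\overline{O_{k-2}}$, centered at points $x_v$ of that set, such that
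$$
\operatorname{diam}(B_v)\sup_{B_v}|\nabla g|\le\varepsilon_k .
$$
These balls form generation $k$. Add a root ball $B_o$ centered at $x_o=z$, satisfying the same bound with $k=-1$. By a partition of unity, $\mu=\sum_{v\ne o}m_v\operatorname{Law}(X_v)$, where $X_v$ has a continuous density compactly supported in $B_v$. Choose such a variable $X_o$ as well, and take all the variables independent.

Let $v$ be in generation $k$, and choose a path from $x_v$ to $z$ of $g$-length less than $r(x_v)+\varepsilon_k$. If $k=0$, the parent of $v$ is $v'=o$. Otherwise, stop the path at its first point in $\overline{O_{k-1}}$, and let the parent $v'$ index a ball of generation $k-1$ containing that point. The resulting path $\gamma$ has $g$-length less than $r(x_v)-r(x_{v'})+\varepsilon_k+\varepsilon_{k-1}$.

Translate $\gamma$ by an independent random vector with a continuous density supported in a very small ball. Join its ends by segments to $X_v$ and $X_{v'}$. This gives a random path $\Gamma$ on $[0,3]$ and a deterministic piecewise continuous function $\lambda$, bounded away from zero, such that $|(g\circ\Gamma)'|\le\lambda$ and
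$$
\ell_v:=\int_0^3\lambda\le r(x_v)-r(x_{v'})+6\varepsilon_k .
$$
Define $A_v\ge0$ by
$$
\mathcal E_{A_v}(f)=\mathbb E\int_0^3\frac{((f\circ\Gamma)')^2}{\lambda}.
$$
The changes of variables used in Lemma 3.2 show that $A_v$ is continuous. Its support is compact and avoids $O_{k-3}$. We have $\mathcal E_{A_v}(g)\le\ell_v$, and Cauchy–Schwarz gives
$$
\mathbb E\big(f(X_v)-f(X_{v'})\big)^2\le\ell_v\,\mathcal E_{A_v}(f).
$$
This holds for $f\in\mathscr C^1$, and by density for $f\in H^1_{\rm loc}$.

Write $w\preceq v$ if $w\ne o$ is $v$ or an ancestor of $v$, and let $L_v=\sum_{w\preceq v}\ell_w$. Telescoping gives $L_v\le r+13\varepsilon$ on $B_v$. By independence of $X_o$ and Cauchy–Schwarz,
$$
\operatorname{Var}_\mu(f)\le\sum_{v\ne o}m_v\,\mathbb E\big(f(X_v)-f(X_o)\big)^2\le\mathcal E_A(f),\qquad A=\sum_w\Big(\sum_{v\succeq w}m_vL_v\Big)A_w .
$$
The coefficients are finite and the sum over $w$ is locally finite, so $A$ is continuous. Also
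$$
\mathcal E_A(g)\le\sum_vm_vL_v^2\le\int(r+13\varepsilon)^2d\mu .
$$
Take $W=A/\rho+\varepsilon(1+|\nabla g|^2)^{-1}\mathrm{Id}$, let $\varepsilon\to0$, and optimize over $z$.

*Lower bound.* Let $W$ satisfy $C_P(\mu,W)=1$ and $\mathcal E_{\rho W}(g)<\infty$. A map $\Phi:\Omega\to\mathbb R^2$ which is $1$-Lipschitz for $d_g$ is locally Lipschitz. Almost everywhere it satisfies $|D\Phi\,\xi|\le|\langle\nabla g,\xi\rangle|$ for all $\xi$. Summing the squares over the columns of $W^{1/2}$, we find that if $\Phi\in L^2(\mu)$, then
$$
\operatorname{Var}_\mu(\Phi_1)+\operatorname{Var}_\mu(\Phi_2)\le\mathcal E_{\rho W}(g). \tag{3.9}
$$
Applying this to truncations of $d_g(z,\cdot)$ shows that $\mathcal V(g)<\infty$.

We use two known facts.

- For a locally Lipschitz real function $g$ on a simply connected domain, the metric quotient of $(\Omega,d_g)$ is a metric tree [11, Proposition 4.6], following Wenger and Young [18]. These papers use rectifiable paths, which give the same $d_g$ when $g$ is $\mathscr C^1$.
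- On a complete separable metric tree, the mean squared distance for a probability measure with finite second moment attains its minimum [16, Proposition 4.3].

Let $\mathbb T$ be the completion of the quotient, and let $\zeta\in\mathbb T$ be a minimizer for the image of $\mu$. With $r=d_g(\zeta,\cdot)$, we have $\int r^2d\mu=\mathcal V(g)$, which we may assume positive. Let $\mathbb T_1,\mathbb T_2,\dots$ be the components of $\mathbb T\setminus\{\zeta\}$, and put $m_i=\int_{\mathbb T_i}r\,d\mu$ and $m=\sum_im_i$.

When $\zeta$ moves at unit speed into $\mathbb T_i$, the mean squared distance has initial derivative $2(m-2m_i)$. By minimality, $m_i\le m/2$ for all $i$. Let $n$ be the first index with $m_1+\dots+m_n>m/2$. The three sums
$$
\sum_{i<n}m_i,\qquad m_n,\qquad\sum_{i>n}m_i
$$
are each at most $m/2$, so they are the side lengths of a possibly degenerate triangle. Thus there are unit vectors $\xi_i\in\mathbb R^2$ with $\sum_im_i\xi_i=0$.

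Set $\Phi=r\,\xi_i$ on $\mathbb T_i$ and $\Phi(\zeta)=0$. This map is centered. It is $1$-Lipschitz, because the arc between points of different components passes through $\zeta$. Now (3.9) gives $\mathcal V(g)\le\mathcal E_{\rho W}(g)$. ∎

## 4. Link with the sensitivity analysis of groups of inputs

Let $X_I$ be a group of inputs with law $\mu\in\mathcal P(\Omega)$, independent of the remaining inputs $X_{-I}$. The coordinates of $X_I$ may be dependent. For an output $f(X)\in L^2$, the total Sobol index and the weighted derivative-based measure of the group are
$$
S_I^{\rm tot}=\frac{\mathbb E[\operatorname{Var}(f(X)\mid X_{-I})]}{\operatorname{Var}f(X)},\qquad \nu_{I,W}=\mathbb E\big\langle W(X_I)\nabla_If(X),\nabla_If(X)\big\rangle .
$$
Applying the Poincaré inequality conditionally on $X_{-I}$ gives, as in [12, Proposition 6.1],
$$
S_I^{\rm tot}\le C_P(\mu,W)\,\frac{\nu_{I,W}}{\operatorname{Var}f(X)}. \tag{4.1}
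$$
The next result extends the equality case of [13, Section 4.2] to groups.

**Proposition 4.1.** *Let $\Omega$ be simply connected, and let $f(x)=u(x_{-I})+g(x_I)v(x_{-I})$. Assume that $u,g,v$ are square-integrable, that $g\in\mathscr C^1(\Omega)$ is centered, and that $g$ and $v$ are non-zero in $L^2$. Then the infimum over $W$ of the right-hand side of (4.1) is*
$$
\frac{\mathcal V(g)}{\operatorname{Var}_\mu(g)}\,S_I^{\rm tot}.
$$
*If $g\in\mathscr C^1_*(\Omega)$, some weight gives equality in (4.1) if and only if (H1) and (H2) hold.*

*Proof.* By independence, $\mathbb E[\operatorname{Var}(f(X)\mid X_{-I})]=\mathbb E[v^2]\operatorname{Var}_\mu(g)$ and $\nu_{I,W}=\mathbb E[v^2]\,\mathcal E_{\rho W}(g)$. Apply Theorems 3.2 and 3.1. ∎

## 5. Applications

### 5.1. Toy models

**Example 5.1 (monotone models).** Let $\Omega$ be a product of open intervals, and let $g\in\mathscr C^1_*(\Omega)$ be non-decreasing in some variables and non-increasing in the others. After reflections, it is non-decreasing in all of them. Two points of $\{g>t\}$ are then joined through their coordinatewise maximum, and two points of $\{g<t\}$ through their minimum. So for every $\mu\in\mathcal P(\Omega)$ with $g\in L^2(\mu)$, the function $g-\int g\,d\mu$ saturates the inequality for some weight.

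**Example 5.2 (condition (H2) cannot be dropped).** On $\mathbb R^2$, take
$$
g(x)=\big(e^{-x_1^2}+\sin^2x_1\big)\tanh x_2,\qquad \mu=\mathcal N(0,\sigma^2)\otimes\mathcal N(0,1),\qquad p_\pm=(0,\pm1).
$$
Condition (H1) holds, since $\partial_2g>0$ and $\Omega_\pm$ are half-planes. A vertical segment followed by a horizontal one gives $b\ge\min(|g|,e^{-x_1^2}\tanh1)$. For $|x_1|\ge\pi$, every path to $p_\pm$ crosses a line $\{k\pi\}\times\mathbb R$ with $|k|\pi\ge|x_1|-\pi$, so $b\le e^{-(|x_1|-\pi)^2}$.

Hence $g$ saturates the inequality for some weight if $\sigma^2<1/2$, and for no weight if $\sigma^2>1/2$. In both cases $d_g(0,x)=|g(x)|$, so $\mathcal B(g)=\operatorname{Var}_\mu(g)$.

**Example 5.3 (the topology matters).** Take $g=x_1$ on the planar annulus $\{1<|x|<2\}$, with $\mu$ symmetric in both axes. Conditions (H1) and (H2) hold. The function $u=\operatorname{sign}(x_2)(1-|x_1|)_+$ is locally Lipschitz, and its energy is at most that of $g$ for every weight. If $\mu$ is concentrated near $\{x_1=0\}$, then $\operatorname{Var}_\mu(u)>\operatorname{Var}_\mu(g)$, so $g$ never saturates.

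**Example 5.4 (critical points).** Let $\mu$ be the standard Gaussian measure on $\mathbb R^2$. For $g=x_1x_2$, radial segments give $d_g(0,x)=|g(x)|$, so $\mathcal B(g)=\operatorname{Var}_\mu(g)=1$. For $g=x_1^2-1$, we have $d_g(x,x')=\big|x_1|x_1|-x_1'|x_1'|\big|$. Thus $\mathcal B(g)=3$, while $\operatorname{Var}_\mu(g)=2$.

### 5.2. The flood model

In the flood model of [13, 12], the overflow is
$$
Z_v-H_d-C_b+\Big(\frac{Q}{K_s}\Big)^{3/5}\Big(\frac1B\sqrt{\frac{L}{Z_m-Z_v}}\Big)^{3/5}.
$$
Let the flow rate $Q$ and the Strickler coefficient $K_s$ have any continuous positive joint density on their open rectangle of values, independently of the other inputs. The overflow has the form required in Proposition 4.1, with $g$ the centered version of $(Q/K_s)^{3/5}$. By Example 5.1, some weight makes the bound (4.1) equal to the total Sobol index of the pair $(Q,K_s)$.
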